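# GOOD-TURING ESTIMATION OF THE NUMBER OF OPERATING SENSORS: FINITE-SAMPLE BOUNDS AND EXACT WORST-CASE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper [1] studies the Good-Turing estimate $\hat N$ obtained from $n$ packets sent by $N$ equally likely sensors. It shows that the error exponent at level $cN$ behaves like $(n/N)^2B(c)$, where $B(c)=(c-1-\log c)/(2c)$, when first $N\to\infty$ and then $n/N\to0$. We remove both limits and the assumption of equal probabilities. For every distribution on at most $N$ sensors, $c>1$ and $2\le n\le N/2$, we prove $\mathbb P\{\hat N\ge cN\}\le e^{-n(n-1)B(c)/N}$. For every distribution with collision probability at most $1/N$ and $0<c<1$, we prove $\mathbb P\{\hat N\le cN-n\}\le e^{-n^2B_*(c)/N}$, where $B_*(c)=B(c)$ exactly when $c\ge1-\sqrt3/2$. Both exponents are best possible when $\sqrt N\ll n\ll N$. Separately, the upper bound conjectured in [1] for equally likely sensors is shown to hold for $n_0(c)\le n\le N$ and to be false in general.

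## 1. INTRODUCTION

This paper concerns the number of packets that an access point must collect in order to count the operating sensors of a network. Each packet carries the identity of its sender, and the senders are drawn independently. The estimator $\hat N$ divides the number of observed sensors by Good's estimate of the sample coverage [2]. In capture-recapture studies it is due to Darroch and Ratcliff [3].

Budianu and Tong [1], see also [4], analyzed $\hat N$ for equally likely sensors. Their main theorem gives the leading term of the large deviations exponent for small $n/N$. Being an iterated limit, it guarantees nothing for a given network. They observed in simulations that the large deviations formula also bounds the error probability from above, and based a sample size rule on this observation.

Later work comes closer to such a guarantee. Gao and Yiu [5] obtained asymptotic normality, moderate deviations and deviation inequalities for $\hat N$, directed at errors between $\sqrt N$ and $o(N)$. Chatterjee, Diaconis and Holmes [6] give finite-sample mean square bounds for the coverage estimate. Huang and Meyn [7] found the Poisson-type exponent of the number of singletons for $\sqrt N\ll n\ll N$, when all probabilities are $O(1/N)$, together with a converse for uniformity testing.

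The closest finite-sample results use size biasing. For equal probabilities, Penrose's coupling [8] and the inequalities of Ghosh and Goldstein [9] and Arratia and Baxendale [10] give Poisson-type tail bounds for the number of non-isolated packets. These imply the uniform case of our underestimation bound, with exponent $B(c)$ for every $c<1$. Applied directly to overestimation, they give no information when $c-1$ is below about $n/(2N)$.

In this paper we allow arbitrary access probabilities. Theorem 1 turns the limit in [1] into an inequality for overestimation, with the same constant, no prefactor and no shift of the threshold, whenever $2\le n\le N/2$. A weaker form holds for larger $n$. Theorem 2 treats underestimation under a bound on the collision probability. There the exponent of [1] survives unequal probabilities down to $c=1-\sqrt3/2$ and no further. Theorem 3 shows that both exponents are exact in the worst case when $\sqrt N\ll n\ll N$. Theorem 4 settles the observation of [1] for $n\le N$, apart from a bounded range of $n$ that depends on $c$.

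The proof of Theorem 1 follows [9, 10] in integrating a differential inequality for a Laplace transform. The new step is to work with the ratio $1/\hat N$ itself, whose increments are unbounded, and to replace the coupling by a weighted comparison of partitions.

## 2. THE ESTIMATOR AND ITS EXPONENT

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with distribution $p$ on a countable set of sensors. Let $n_x$ count the packets from sensor $x$, and let $S_k$ count the sensors with $n_x=k$. Put

$$S=\sum_{k\ge1}S_k,\qquad R=S-S_1,\qquad W=n-S_1,\qquad V=\sum_{k\ge3}kS_k .$$

Thus $W$ is the number of non-isolated packets. The estimator is

$$\hat N=\frac{S}{1-S_1/n}=\frac{nS}{W},$$

with $\hat N=\infty$ if $W=0$. We write $\Pi_\lambda$ for a Poisson variable with mean $\lambda$, and $\mathcal P_\lambda$ for its distribution.

For $c>1$, let $J(\beta,c)$ be the infimum of the Kullback-Leibler divergence $D(\gamma\|\mathcal P_\beta)$ over distributions $\gamma$ on $\{0,1,\dots\}$ with mean $\beta$ and

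$$1-\gamma_0\ge c\,(1-\gamma_1/\beta).$$

For $0<c<1$ the inequality is reversed. Using [11], the paper [1] identifies $J(\beta,c)$ as the exponent, at speed $N$, of the error probability for uniform $p$ and $n=\lfloor\beta N\rfloor$. Its main theorem is

$$\lim_{\beta\to0}\frac{J(\beta,c)}{\beta^2}=B(c)\triangleq\frac{c-1-\log c}{2c}. \tag{1}$$

## 3. SENSORS WITH UNEQUAL PROBABILITIES

The number of sensors alone cannot control underestimation, since one sensor may send almost every packet. We therefore use two classes of distributions,

$$\mathcal A_N=\{p:\ p\text{ has at most }N\text{ atoms}\},\qquad \mathcal C_N=\Big\{p:\ \sum_xp_x^2\le\frac1N\Big\}.$$

By the Cauchy-Schwarz inequality, their intersection consists of the uniform distributions on $N$ sensors.

Grouping the packets by sender gives a partition of $\{1,\dots,n\}$. Let $P(\sigma)$ be the probability of the partition $\sigma$.

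**Lemma 1** *Let $p\in\mathcal A_N$. Suppose $\tau$ is obtained from $\sigma$ by merging a singleton block $\{i\}$ into another block $b$. Then*

$$P(\sigma)\le (N-S(\tau))\,P(\tau).$$

*Proof:* If $S(\sigma)>N$, both sides vanish. Otherwise, pad the set of sensors to size $N$, and assign distinct senders to all blocks except $\{i\}$ and $b$. The set $A$ of unused sensors has $N-S(\tau)+1$ elements. Let $k=|b|$. Summing $p_x^kp_y+p_y^kp_x\le p_x^{k+1}+p_y^{k+1}$ over unordered pairs gives

$$\sum_{x,y\in A,\ x\ne y}p_x^kp_y\le(|A|-1)\sum_{x\in A}p_x^{k+1}.$$

Multiply by the probability of the assignment and sum over assignments. □

We study $\hat N$ through

$$Z=\binom n2\frac1{\hat N}=\frac{(n-1)W}{2S}.$$

Merging a singleton into another singleton, or into a larger block, increases $Z$ respectively by

$$\Delta_1=\frac{n-1}{2(S-1)}\Big(2+\frac WS\Big),\qquad \Delta_2=\frac{n-1}{2(S-1)}\Big(1+\frac WS\Big),$$

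where $S$ and $W$ are taken before the merge. Define

$$G=\frac{S_1\big[(S_1-1)\Delta_1+R\Delta_2\big]}{n(S-1)},\qquad H=\frac{S_1R}{n(S-1)}.$$

Expressions carrying the factor $S_1$ are read as zero when $S_1=0$. If $S_1\ge1$, then $S\ge2$.

**Lemma 2** *Every partition satisfies $2G+H\le2+V/S$.*

*Proof:* The case $S_1=0$ is trivial. If $R=0$, then $G=1$ and $H=0$. Otherwise $R\ge1$ and $S\le n-1$. Put

$$A=1+\frac{n-1}{S}\ge2,\qquad \eta=\frac{R-1}{S}\ge0 .$$

Since $(S_1-1)/(S-1)\le S_1/S$ and $W+S_1=n$,

$$2G+H\le\frac{S_1}{S-1}\Big[\frac{n-1}{n}\Big(1+\frac nS\Big)+\frac Rn\Big]=\Big(1-\frac{R-1}{S-1}\Big)\Big(A+\frac{R-1}{n}\Big).$$

This is at most $(1-\eta)(A+\eta)\le A-\eta=2+(n-S-R)/S$. Finally, $n-S-R=\sum_{k\ge3}(k-2)S_k\le V$. □

## 4. PERFORMANCE ANALYSIS

### 4.1. On the Probability of Overestimation

Let

$$\mu=\binom n2\frac1N,\qquad \alpha=\max\Big\{1,\ \frac12+\frac nN\Big\}.$$

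When $n\le N/2$, the next proposition bounds the Laplace transform of $Z$ by that of $\Pi_\mu$.

**Proposition 1** *For $p\in\mathcal A_N$ and $t\ge0$,*

$$\log\mathbb E e^{-tZ}\le-\frac\mu\alpha\big(1-e^{-\alpha t}\big).$$

*Proof:* Write $\mathbb E_tY=\mathbb E[Ye^{-tZ}]/\mathbb Ee^{-tZ}$, and put

$$\rho=\frac{\mathbb E_tZ}{\mu}=\mathbb E_t\frac{NW}{nS},\qquad \delta=\frac t2e^{-\alpha t}\in[0,1).$$

The derivative of $\log\mathbb Ee^{-tZ}$ is $-\mu\rho$, so it suffices to prove $\rho\ge e^{-\alpha t}$.

The triples $(\sigma,i,b)$ of Lemma 1 correspond bijectively to the pairs $(\tau,i)$ in which $i$ lies in a non-singleton block of $\tau$. Multiply the inequality of that lemma by $e^{-tZ(\tau)}/(nS(\tau))$, with an extra factor $1-\delta$ when $|b|\ge2$. For a given $\tau$, exactly $V(\tau)$ of the $W(\tau)$ choices of $i$ receive the extra factor. Summing over all triples gives

$$\mathbb E_t\frac{(N-S)(W-\delta V)}{nS}\ \ge\ \mathbb E_t\frac{S_1\big[(S_1-1)e^{-t\Delta_1}+(1-\delta)Re^{-t\Delta_2}\big]}{n(S-1)} .$$

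Rearranging, and using $e^{-t\Delta_2}\le1$ in the term containing $\delta$, we obtain

$$\rho\ge\mathbb E_t\Phi+\delta\,\mathbb E_t\Big[\frac{(N-S)V}{nS}-H\Big], \tag{2}$$

where

$$\Phi=\frac Wn+\frac{S_1\big[(S_1-1)e^{-t\Delta_1}+Re^{-t\Delta_2}\big]}{n(S-1)} .$$

Now $\Phi$ is the average of $e^{-ty}$ under a probability distribution on $y\in\{0,\Delta_1,\Delta_2\}$ whose mean is $G$. The tangent line at $y=\alpha$ therefore gives

$$\Phi\ge e^{-\alpha t}+2\delta(\alpha-G).$$

Substituting this in (2) and applying Lemma 2,

$$\rho\ge e^{-\alpha t}+\delta\,\mathbb E_t\Big[2(\alpha-1)-\frac{(n+S-N)V}{nS}\Big].$$

We have $0\le V\le W$ and $n+S-N\le\max\{0,2n-N\}=2N(\alpha-1)$. Hence

$$\rho\ge e^{-\alpha t}+2\delta(\alpha-1)(1-\rho).$$

If $\rho\le1$, this gives $\rho\ge e^{-\alpha t}$. If $\rho>1$, that inequality is trivial. □

The event $\{\hat N\ge cN\}$ equals $\{Z\le\mu/c\}$. Markov's inequality with $t=\alpha^{-1}\log c$ bounds its probability by $\exp\{-2\mu B(c)/\alpha\}$. This proves the main result.

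**Theorem 1** *For all $N\ge1$, $n\ge2$, $c>1$ and $p\in\mathcal A_N$,*

$$\mathbb P\{\hat N\ge cN\}\le\exp\Big\{-\frac{n(n-1)}{\max\{N,\ n+N/2\}}\,B(c)\Big\}.$$

*In particular, if $n\le N/2$, then*

$$\mathbb P\{\hat N\ge cN\}\le\exp\Big\{-\frac{n(n-1)}{N}\,B(c)\Big\}. \tag{3}$$

□

Taking $p$ uniform and $N\to\infty$ gives $J(\beta,c)\ge\beta^2B(c)$ for $0<\beta\le1/2$ and $c>1$. Thus the limit (1) is an infimum over this range.

The factor $n(n-1)$ in (3) cannot be increased for any $n$. Indeed, for uniform $p$,

$$\mathbb P\{\hat N=\infty\}\ge1-\binom n2\frac1N. \tag{4}$$

Letting $N\to\infty$ and then $c\to\infty$, so that $B(c)\to1/2$, rules out any larger factor.

### 4.2. On the Probability of Underestimation

Let $f(k)=k\,\mathbf 1\{k\ge2\}$, so that $W=\sum_xf(n_x)$. Define

$$\psi_\lambda(v)=\frac{\log\mathbb Ee^{vf(\Pi_\lambda)}}{\lambda^2}=\frac{\log\big(e^{\lambda e^v}-\lambda(e^v-1)\big)-\lambda}{\lambda^2},$$

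and, for $v\ge0$ and $0<c<1$,

$$\Psi(v)=\sup_{\lambda>0}\psi_\lambda(v),\qquad B_*(c)=\sup_{v\ge0}\Big\{\frac vc-\Psi(v)\Big\}.$$

**Proposition 2** *Let $v\ge0$ and $u=e^v$. Then $\Psi(v)$ is finite. It equals $(u^2-1)/2$ if $u\le1+\sqrt3$, and is strictly larger otherwise. Moreover, for $p\in\mathcal C_N$,*

$$\log\mathbb Ee^{vW}\le\frac{n^2}{N}\Psi(v).$$

*Proof:* Put $g(k)=u^{f(k)}$ and $m=\max\{u^2-1,\ u^2(u-1)/2\}$. Note that $m=u^2-1$ for $u\le1+\sqrt3$. We have $g(1)=g(0)$, and

$$g(k+1)-g(k)\le m\,k\,g(k-1)\qquad(k\ge1).$$

For $k=1,2$ this is the definition of $m$. For $k\ge3$ it follows from $u(u-1)\le u^2-1$.

Let $Y_j$ be binomial with parameters $(j,q)$, and let $y_j=\mathbb Eg(Y_j)$. The sequence $y_j$ is nondecreasing and $y_0=y_1=1$. For $j\ge1$,

$$y_{j+1}-y_j=q\,\mathbb E[g(Y_j+1)-g(Y_j)]\le m\,jq^2y_{j-1}\le m\,jq^2y_j .$$

Consequently

$$\log\mathbb Eg(Y_n)\le\binom n2q^2m. \tag{5}$$

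Taking $q=\lambda/n$ and $n\to\infty$, Fatou's lemma gives $\Psi(v)\le m/2$. On the other hand, as $\lambda\to0$,

$$\psi_\lambda(v)=\frac{u^2-1}{2}+\frac\lambda6(u-1)(u^2-2u-2)+O(\lambda^2).$$

Together these prove the assertions about $\Psi$.

We claim that $\log\mathbb Eg(Y_n)\le n^2q^2\Psi(v)$. For $u\le1+\sqrt3$ this follows from (5). For larger $u$, the increments $0,\ u^2-1,\ u^2(u-1),\ u^3(u-1),\dots$ of $g$ increase, so $g$ is convex. A binomial variable lies below the Poisson variable of the same mean in convex order. Hence $\mathbb Eg(Y_n)\le\mathbb Eg(\Pi_{nq})$, which proves the claim.

Multinomial counts are negatively associated [12]. Since $g$ is positive and nondecreasing, this gives $\mathbb E\prod_xg(n_x)\le\prod_x\mathbb Eg(n_x)$, and monotone convergence covers infinitely many sensors. Apply the claim with $q=p_x$ and use $\sum_xp_x^2\le1/N$. □

**Theorem 2** *For all $N\ge1$, $n\ge2$, $0<c<1$ and $p\in\mathcal C_N$,*

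$$\mathbb P\{\hat N\le cN-n\}\le\exp\Big\{-\frac{n^2}{N}B_*(c)\Big\}.$$

*With $c_*=1-\sqrt3/2\approx0.134$, we have $B_*(c)=B(c)$ for $c_*\le c<1$, and $0<B_*(c)<B(c)$ for $0<c<c_*$.*

*Proof:* Since $S\ge n-W$, we have $\hat N\ge n^2/W-n$. The event therefore implies $W\ge n^2/(cN)$, and the bound follows from Proposition 2 and Markov's inequality.

The function $v/c-(e^{2v}-1)/2$ has maximum $B(c)$, attained only at $e^v=c^{-1/2}$. This point is at most $1+\sqrt3$ exactly when $c\ge c_*$. The supremum defining $B_*$ is attained, because $\Psi$ is lower semicontinuous and superlinear. Proposition 2 now gives the equality and the strict inequality. Finally, $B_*(c)\ge B_*(c_*)>0$ for $c<c_*$. □

### 4.3. Optimality of the Exponents

Call a sequence of pairs $(n,N)$ *sparse* if $n/N\to0$ and $n^2/N\to\infty$. Call an estimator $\tilde N$ *consistent* if it depends only on the partition of the packets and $\tilde N/N\to1$ in probability, for uniform $p$, along every sparse sequence. Theorems 1 and 2 show that $\hat N$ is consistent.

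**Theorem 3** *The following hold along every sparse sequence.*

*(a) For uniform $p$, every consistent $\tilde N$ and $c>1$,*

$$\liminf\frac N{n^2}\log\mathbb P\{\tilde N\ge cN\}\ge-B(c).$$

*The same holds for $\{\tilde N\le cN\}$ when $0<c<1$.*

*(b) For $c>1$,*

$$\lim\frac N{n^2}\log\sup_{p\in\mathcal A_N}\mathbb P\{\hat N\ge cN\}=-B(c).$$

*(c) For $0<c<1$,*

$$\lim\frac N{n^2}\log\sup_{p\in\mathcal C_N}\mathbb P\{\hat N\le cN\}=-B_*(c).$$

*Proof:* Part (a) is Bahadur's change of measure [13]; compare the converse in [7]. Take $c'>c$ if $c>1$, and $0<c'<c$ if $c<1$. Let $M=\lceil c'N\rceil$, and let $P_N,P_M$ be the distributions of the partition for $N$ and $M$ equally likely sensors. By consistency, the event in question has $P_M$-probability tending to one. With $K=n-S$,

$$\log\frac{P_N}{P_M}=K\log\frac MN+\sum_{i<S}\log\frac{1-i/N}{1-i/M}.$$

Under $P_M$, the number of colliding pairs has mean $\binom n2/M$, and its variance is no larger, by pairwise independence. It exceeds $K$ by at most the number of colliding triples, whose mean is $o(n^2/M)$. Hence $K\sim n^2/(2M)$ and $S\sim n$ in probability, so that

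$$\frac N{n^2}\log\frac{P_N}{P_M}\to\frac{\log c'}{2c'}-\frac12\Big(1-\frac1{c'}\Big)=-B(c')$$

in $P_M$-probability. Changing measure and letting $c'\to c$ proves (a). Part (b) follows from (a) and Theorem 1.

The function $B_*$ is finite and convex in $1/c$, hence continuous. Since $n=o(N)$, Theorem 2 gives the upper bound in (c).

For the lower bound, fix $x>1/c$ and $\eta\in(1/(cx),1)$. Take $\epsilon\in(0,1)$ so small that $1+\epsilon\le x$ and $\eta(1+\epsilon)<(1-\epsilon)^2$. For a finitely supported measure $\pi$ on $(0,\infty)$, write $\psi_\pi=\sum_\lambda\pi(\lambda)\psi_\lambda$. Since $\psi_1$ is superlinear, there is $v_0>0$ with $xv\le\epsilon\psi_1(v)$ for all $v\ge v_0$.

The function $xv-\psi_\pi(v)$ is continuous and concave in $v\in[0,v_0]$, and affine in $\pi$. The minimax theorem [14] thus gives a finitely supported probability measure $\pi_0$ with

$$xv-\psi_{\pi_0}(v)\le B_*(1/x)+\epsilon\qquad(0\le v\le v_0).$$

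Let $\pi$ be $\pi_0$ with an additional mass $\epsilon$ at $\lambda=1$. We have $\psi_\lambda(v)\ge0$ for $v\ge0$. For $v<0$, Jensen's inequality gives $\psi_\lambda(v)\ge v(1-e^{-\lambda})/\lambda\ge v$. Therefore

$$I(x)\triangleq\sup_{v\in\mathbb R}\{xv-\psi_\pi(v)\}\le B_*(1/x)+\epsilon .$$

Put $r=\eta n^2/N$ and $n'=(1-\epsilon)n$. For each atom $\lambda$ of $\pi$, create $\lfloor r\pi(\lambda)/\lambda^2\rfloor$ sensors of probability $\lambda/n'$. Their total probability is $O(n/N)$, and their squared probabilities sum to at most $r(1+\epsilon)/n'^2<1/N$. Spreading the remaining mass over sufficiently many further sensors gives $p\in\mathcal C_N$.

Draw $\Pi_{n'}$ packets, and let $W'$ count the non-isolated packets from the first group of sensors. The counts are independent Poisson variables, so $r^{-1}\log\mathbb Ee^{vW'}\to\psi_\pi(v)$. This limit is finite and differentiable on $\mathbb R$. Since $x>1/(c\eta)$, the Gärtner-Ellis lower bound [15, Theorem 2.3.6] gives

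$$\liminf\frac1r\log\mathbb P\Big\{W'>\frac{n^2}{cN}\Big\}\ge-I(x).$$

Adding packets never decreases $W$, and $\mathbb P\{\Pi_{n'}>n\}$ is exponentially small in $n$, while $r=o(n)$. The same lower bound therefore holds for $W$ with exactly $n$ packets. As $\hat N\le n^2/W$, the lower limit in (c) is at least $-B_*(1/x)-\epsilon$. Let $\epsilon\to0$ and then $x\to1/c$. □

### 4.4. The Large Deviations Formula as an Upper Bound

Here $p$ is uniform on $N$ sensors. Let $E$ denote $\{\hat N\ge cN\}$ if $c>1$, and $\{\hat N\le cN\}$ if $0<c<1$. The simulations in [1] suggested that

$$\mathbb P(E)<e^{-NJ(n/N,c)}. \tag{6}$$

We first prove an estimate by the tilting method of Bahadur and Rao [16].

**Proposition 3** *For each positive $c\ne1$ there is $C(c)$ such that, for $2\le n\le N$,*

$$\mathbb P(E)\le C(c)\,\frac{\sqrt N}{n}\,e^{-NJ(n/N,c)}.$$

*Proof:* Let $\beta=n/N$, $a=c/\beta$ and $h(k)=\mathbf 1\{k\ge1\}+a\mathbf 1\{k=1\}$. With $T=\sum_xh(n_x)$, the event $E$ is $\{T\ge cN\}$ for $c>1$ and $\{T\le cN\}$ for $c<1$.

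For large $k$, the point $(\beta,c)$ is interior to the triangle with vertices $(0,0)$, $(1,1+a)$, $(k,1)$. There is therefore a unique exponential tilt

$$\gamma_k\propto\frac{z^ke^{\theta h(k)}}{k!},\qquad \sum_kk\gamma_k=\beta,\qquad \sum_kh(k)\gamma_k=c .$$

It is feasible for $J(\beta,c)$. It is continuous in $\beta\in(0,1]$ by the implicit function theorem, since $(k,h(k))$ has nonsingular covariance.

Put $s=1-\gamma_0$ and $w=\beta-\gamma_1$. The constraints give $s=aw$ and $c-s=a\gamma_1$. The ratio $(k+1)\gamma_{k+1}\gamma_0/(\gamma_1\gamma_k)$ equals $e^{-\theta(1+2a)}$ for $k=1$, and $e^{-\theta(1+a)}$ for $k\ge2$. Averaging with weights $\gamma_k/s$ gives

$$\frac{1-s}{c-s}=\frac{\gamma_0}{a\gamma_1}=\frac{\gamma_1}{s}\,e^{-\theta(1+2a)}+\Big(1-\frac{\gamma_1}{s}\Big)e^{-\theta(1+a)}. \tag{7}$$

The left side is at most $1/c$ if $c>1$, and at least $1/c$ if $c<1$. Thus $\theta$ has the sign of $c-1$, and

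$$|\theta|(1+2a)\ge|\log c|. \tag{8}$$

Next, $z=e^{-\theta(1+a)}\gamma_1/\gamma_0$. This is at most $\gamma_1/\gamma_0$ when $c>1$, and at most $\beta/c$ when $c<1$, by (7). Since $s\le\beta$, as $\beta\to0$ we get

$$\gamma_0\to1,\qquad \gamma_1\sim\beta,\qquad w\sim\beta^2/c,\qquad z\to0 .$$

The identity $w=2\gamma_2(e^z-1)/z$ then gives $\gamma_2\sim\beta^2/(2c)$. By continuity, there is $\kappa=\kappa(c)>0$ with $\gamma_j\ge\kappa\beta^j$ for $j=0,1,2$ and all $\beta\in(0,1]$.

The counts $n_x$ are distributed as independent $\mathcal P_\beta$ variables conditioned on their sum $\Sigma$ being $n$. Changing to independent $\gamma$-distributed counts gives

$$\mathbb P(E)=\frac{e^{-ND(\gamma\|\mathcal P_\beta)}}{\mathbb P\{\Pi_n=n\}}\ \mathbb E_\gamma\big[e^{-\theta(T-cN)};\ \theta(T-cN)\ge0,\ \Sigma=n\big]. \tag{9}$$

Condition on the positions and values of all counts exceeding 2. The remaining $L$ counts give a trinomial vector $(S_0,S_1,S_2)$, with cell probabilities $q_j\ge\gamma_j$. Each of its atoms has the form $\prod_j\mathbb P\{\Pi_{Lq_j}=k_j\}/\mathbb P\{\Pi_L=L\}$. The standard bounds $\mathbb P\{\Pi_\lambda=k\}\le\lambda^{-1/2}$ and $\mathbb P\{\Pi_L=L\}\ge1/(3\sqrt L)$ show that it is at most

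$$\frac{6}{(L+1)\sqrt{\gamma_0\gamma_1\gamma_2}},$$

and this also holds for $L=0$.

On $\Sigma=n$ the vector is determined by $S_2$, and increasing $S_2$ by one lowers $T$ by $1+2a$. By (8), the exponential weights in (9) sum to at most $(1-e^{-|\log c|})^{-1}$. Also $L$ is binomial, so $\mathbb E_\gamma[1/(L+1)]\le1/(N\gamma_0)$. The expectation in (9) is therefore $O(N^{-1}\beta^{-3/2})$, with a constant depending only on $c$. Since $D(\gamma\|\mathcal P_\beta)\ge J(\beta,c)$ and $\sqrt n\,N^{-1}\beta^{-3/2}=\sqrt N/n$, the result follows. □

**Theorem 4** *Let $p$ be uniform on $N$ sensors.*

*(a) For each positive $c\ne1$ there is $n_0(c)$ such that (6) holds whenever $n_0(c)\le n\le N$.*

*(b) If $c>1$ and $2\le n<c/(1+\log c)$, then $\mathbb P\{\hat N>cN\}>e^{-NJ(n/N,c)}$ for all sufficiently large $N$.*

*Proof:* Suppose (6) fails along a sequence with $n\to\infty$ and $n\le N$. By Proposition 3, $n^2/N$ is bounded, so we may assume $\mu\to\mu_0<\infty$. Then $\beta=n/N\to0$.

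The distribution on $\{0,1,2\}$ with mean $\beta$ and $\gamma_2=\beta^2/(2c+\beta)$, used in [1], is feasible for either tail. Its divergence from $\mathcal P_\beta$ is $\beta^2(B(c)+o(1))$. Hence $NJ\le(2B(c)+o(1))\mu$. There are three cases.

If $\mu_0>0$, the number of colliding pairs converges in distribution to $\Pi_{\mu_0}$, by the classical birthday limit. With probability tending to one there are no colliding triples, and $S/n\to1$ in probability. Thus $Z$ also converges in distribution to $\Pi_{\mu_0}$. It follows that $\limsup\mathbb P(E)$ is at most the corresponding closed Poisson tail at $\mu_0/c$. That tail is strictly below its Chernoff bound $e^{-2B(c)\mu_0}$.

If $\mu_0=0$ and $c<1$, then $\mathbb P(E)\le\mathbb P\{W>0\}\le\mu\to0$, while $e^{-NJ}\to1$.

If $\mu_0=0$ and $c>1$, note that $W>0$ implies $Z\ge1$. Eventually, then, $\mathbb P(E)=\prod_{i<n}(1-i/N)\le e^{-\mu}$. This is below $e^{-NJ}$ because $2B(c)<1$.

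Each case contradicts the failure of (6), which proves (a).

For (b), fix $n$. By (1), $e^{-NJ}=1-(n^2B(c)+o(1))/N$. The hypothesis says precisely that $n^2B(c)>\binom n2$, so the claim follows from (4). □

## 5. SAMPLE SIZES AND NUMERICAL VALUES

Theorem 1 makes the square-root rule of [1] explicit. For every distribution on at most $N$ sensors, the probability of $\{\hat N\ge cN\}$ is at most $\varepsilon$ whenever

$$1+\sqrt{\frac{N\log(1/\varepsilon)}{B(c)}}\le n\le\frac N2 .$$

For $c=1.12$ and $\varepsilon=10^{-3}$, the coefficient of $\sqrt N$ is below $48.2$. The simulated coefficients reported in [1] for this $c$ lie between $37$ and $40.5$. For $N=16000$, the formula shows that $6100$ packets suffice, whatever the access probabilities are.

For a two-sided example, take $10^8$ equally likely sensors and $n=482000$. Theorem 1 with $c=1.12$ and Theorem 2 with $c=0.9$ give $0.895<\hat N/N<1.12$ with probability at least $0.998$.

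The smallest sample size in Theorem 4(b) is $n=2$, for which (6) fails at $c=6$ and all large $N$.

## 6. CONCLUSIONS

The limiting constant $B(c)$ of [1] bounds overestimation at every sample size $2\le n\le N/2$ and for all access probabilities. Under a bound on the collision probability, it also governs worst-case underestimation in the sparse regime exactly when $c\ge1-\sqrt3/2$. Below that level the exact exponent is the smaller quantity $B_*(c)$. For equally likely sensors and $n\le N$, the large deviations formula is an upper bound once $n$ exceeds a threshold depending only on $c$, and such a threshold is necessary for large $c$. We have not determined the least such threshold, nor whether (3) remains true for $n>N/2$.
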